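# The MMSE Decay Exponent of a Gaussian Mixture under Optimally Designed Compressive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds how fast the minimum mean-squared error (MMSE) can vanish with the noise level $\sigma$ when a low-rank Gaussian mixture is sensed by an optimal power-constrained kernel. The source is a generic mixture of $K$ zero-mean Gaussians of rank $s\ge2$ in $\mathbb R^n$, with $n\ge 2s$. With $s+d$ measurements, $d\in\{0,1\}$, a random kernel gives an error of order $\sigma^d$. The optimal kernel gives $\sigma^{2(\rho+d)/(\rho+2)}$, up to logarithmic factors. The number $\rho$ is determined exactly by the incidence geometry of the class subspaces, and for $K\ge3$ it lies within $7/2$ of $\min\{\sqrt{s(n-s)/(K-1)},\,s/2\}$. For $s\ge4$ we also solve the sequential design problem: the exponent is $2$ with $s+1$ measurements, and with $s$ measurements it is $0$, $2/3$ or $2$, according to an explicit geometric criterion. Only the last measurement needs to be adaptive.

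## I. Introduction

Compressive sensing acquires a signal through a few linear measurements and relies on a prior to supply the remaining information. The low-rank Gaussian mixture model (GMM) is a convenient prior. It is a Bayesian form of the union of subspaces, it describes image patches well, and its conditional mean has a closed form.

Renna, Calderbank, Carin and Rodrigues [1] located the number of measurements $\ell$ at which such a source becomes recoverable. If $s$ is the largest rank of a class, the MMSE has an error floor for $\ell<s$ and vanishes with $\sigma$ for $\ell>s$, whether the kernel is random or optimized. Their simulations also reveal an anomaly. With $s+1$ random measurements the error decays like $\sigma$, whereas a decoder that knows the class attains $\sigma^2$ with only $s$.

We ask how much of this loss is unavoidable: *what is the best decay exponent that a designed kernel can attain?* The answer comes from kernels that are deliberately ill conditioned. Attenuating $r$ directions of a class by a factor $\epsilon$ raises its noise-induced error to $\sigma^2/\epsilon^2$. It also flattens the image of the class, which can reduce its overlap with the other classes by a factor $\epsilon^r$. The problem is to find how many directions can be attenuated simultaneously, and to prove that no other strategy does better. The main contributions are:

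- A closed-form expression that determines the MMSE of every zero-mean GMM within a logarithmic factor, uniformly in the kernel and the noise level (Theorem 1).
- The exact exponent of the optimal offline design for generic mixtures, and its evaluation in terms of $n$, $s$ and $K$ (Theorems 2 and 3).
- The exact exponent of the optimal online design for $s\ge4$ (Theorems 4 and 5). The effect of online designs was left open in [1].

For $s\ge4$, the exponents $\alpha$ in $\mathrm{MMSE}=\sigma^{\alpha+o(1)}$ are as follows, with $\rho_d$ defined in (8).

| Kernel | $\ell=s$ | $\ell=s+1$ | $\ell\ge s+2$ |
|---|---|---|---|
| random | $0$ | $1$ | $2$ |
| optimal offline | $2\rho_0/(\rho_0+2)$ | $2(\rho_1+1)/(\rho_1+2)$ | $2$ |
| optimal online | $0$, $2/3$ or $2$ | $2$ | $2$ |

Apart from [1], the closest work is that of Reboredo et al. [2]. They compute exponents of a Bhattacharyya bound on the misclassification probability, for kernels that stay fixed as the noise vanishes. The idea of separating classes by erasing some of their directions comes from there. In reconstruction, exact erasure causes an error floor, so our kernels must depend on $\sigma$ and our estimates must be uniform in the kernel. The genie-aided and linear bounds of [1], [3] can differ by a power of $\sigma$ and do not determine the exponent. Design procedures for GMMs, both offline and online, are developed in [4]–[6], and noise sensitivity for memoryless sources in the large-system limit is studied in [7]. To our knowledge, optimal reconstruction exponents for mixtures have not been obtained before.

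Section II sets up the model. Section III treats an arbitrary kernel, Section IV offline designs and Section V online designs. Section VI gives examples and Section VII concludes. Appendix A contains two geometric lemmas, which are used in Appendices B and C.

We write $f\lesssim g$ if $f\le Cg$ for all small $\sigma$, where $C$ may depend on the source and on $\ell$ but not on $\sigma$ or on the kernel being optimized. We write $f\asymp g$ if also $g\lesssim f$. The symbol $\preceq$ denotes the positive semidefinite order.

## II. System model

We observe
$$y=\Phi x+w,\qquad w\sim\mathcal N(0,\sigma^2I_\ell),\qquad x\sim\sum_{k=1}^Kp_k\,\mathcal N(0,\Sigma_k),\tag{1}$$
where $\Phi\in\mathbb R^{\ell\times n}$, $K\ge2$ and $p_{\min}=\min_kp_k>0$. Write $\Sigma_k=U_kU_k^\top$ with $U_k$ of full column rank, and let $V_k=\mathrm{Im}(U_k)$.

The mixture is *generic of rank $s$* if all $U_k$ are $n\times s$, with $2s\le n$, and $(U_1,\dots,U_K)$ lies outside a set of Lebesgue measure zero. We use genericity only through Lemma 1 and the property $V_k\cap V_m=\{0\}$ for $k\ne m$. The latter gives
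$$\|x_k-x_m\|\gtrsim\|x_m\|\qquad(x_k\in V_k,\ x_m\in V_m).\tag{2}$$

An *offline design* is a kernel, chosen with knowledge of $\sigma$, that satisfies the constraint $\mathrm{tr}(\Phi\Phi^\top)\le\ell$ of [1]. In an *online design*, row $i$ is a measurable function of $y_1,\dots,y_{i-1}$, and the constraint holds for every realization. The infima of the MMSE over these two families are $\mathrm{MMSE}^{\rm off}$ and $\mathrm{MMSE}^{\rm on}$. The *exponent* of either is the limit of $\log\mathrm{MMSE}/\log\sigma$ as $\sigma\to0$.

Put
$$A_k=\Phi U_k,\qquad C_k=\sigma^2I+A_kA_k^\top,\qquad W_k=\Sigma_k\Phi^\top C_k^{-1},$$
and let $f_k$ be the density of $\mathcal N(0,C_k)$. The MMSE when the class is known to be $k$ is
$$G_k=\mathrm{tr}\big(U_k(I+\sigma^{-2}A_k^\top A_k)^{-1}U_k^\top\big)\asymp\frac{\sigma^2}{\sigma^2+\lambda_{\min}(A_k^\top A_k)}.\tag{3}$$
Every estimator $\hat x$ satisfies
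$$\mathbb E\|x-\hat x\|^2=\int\sum_kp_kf_k(y)\big(G_k+\|\hat x(y)-W_ky\|^2\big)\,dy.\tag{4}$$
For any $k\ne m$, the integrand is at least
$$p_{\min}\Big(f_kG_k+f_mG_m+\tfrac12\min\{f_k,f_m\}\,\|W_ky-W_my\|^2\Big).\tag{5}$$

These formulas also hold for online designs, with $\Phi=\Phi(y)$. Indeed, at a given $y$, the likelihood is the same function of $x$ as it is for the fixed kernel $\Phi(y)$. In particular, (3) and (4) show that every design has an error floor when $\ell<s$, and has error $\gtrsim\sigma^2$ for every $\ell$.

## III. Arbitrary kernels

Define
$$v_k=\sqrt{\det C_k},\qquad v_{km}=\sqrt{\det(C_k+C_m)},\qquad\omega_{km}=\frac{\min\{v_k,v_m\}}{v_{km}}\le1.$$
Let $G_{km}$ be the MMSE of the Gaussian source $\mathcal N(0,\Sigma_k+\Sigma_m)$ under the kernel $\Phi$ and noise variance $2\sigma^2$. Set
$$F=\sum_kG_k+\sum_{k<m}\omega_{km}G_{km}.\tag{6}$$

**Theorem 1.** *Consider the model (1), with arbitrary ranks, any kernel and any $\sigma>0$. Let $\kappa=2+\max_{k,m}\log(v_k/v_m)$. Then*
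$$\frac{p_{\min}}{K^2}\,F\le\mathrm{MMSE}\le e\,\kappa^{1+\ell/2}F.$$
*The upper bound also holds for the classify and reconstruct decoder of [1].*

*Proof.* Fix a pair, labeled so that $v_k\le v_m$. Put $D=W_k-W_m$, $H=(C_k^{-1}+C_m^{-1})^{-1}$ and
$$J_{km}=\int\min\{f_k,f_m\}\|Dy\|^2dy.$$
Let $\varphi(y)=(2\pi)^{-\ell/2}v_m^{-1}\exp(-y^\top H^{-1}y/2)$. For $0<\theta\le1/2$, the device of Chernoff [8] gives
$$\varphi(y)\le\min\{f_k,f_m\}\le f_k^\theta f_m^{1-\theta}\le(v_m/v_k)^\theta\,\varphi(\sqrt\theta\,y).$$
Take $\theta=1/\kappa$ and integrate. Since $\sqrt{\det H}=v_kv_m/v_{km}$,
$$\omega_{km}\,\mathrm{tr}(DHD^\top)\le J_{km}\le e\,\kappa^{1+\ell/2}\,\omega_{km}\,\mathrm{tr}(DHD^\top).\tag{7}$$

Now let $(x_k,y_k)$ and $(x_m,y_m)$ be independent draws from the two classes. Then
$$x_k+x_m=(x_k-W_ky_k)+(x_m-W_my_m)+Dy_k+W_m(y_k+y_m).$$
The first two terms are independent of each other and of $(y_k,y_m)$. The covariance of $y_k$ given $y_k+y_m$ is $H$. Therefore
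$$G_{km}=G_k+G_m+\mathrm{tr}(DHD^\top).$$

By (5) and (7), $\mathrm{MMSE}\ge\frac12p_{\min}\,\omega_{km}G_{km}$ for every pair. By (4), $\mathrm{MMSE}\ge p_{\min}\sum_kG_k$. Adding these inequalities gives the lower bound.

For the upper bound, output $W_my$, where $m$ maximizes $p_mf_m(y)$. Where $m$ is selected, $p_kf_k\le\min\{f_k,f_m\}$ for all $k$. Hence (4) is at most $\sum_kG_k+\sum_{k<m}J_{km}$, and (7) completes the proof. ∎

Under the power constraint, $\kappa\lesssim\log(1/\sigma)$. Theorem 1 has the following consequences for a generic mixture of rank $s$ and $\ell=s+d\ge s$.

- If $\ell<2s$, then (3) applied to $[U_k\ U_m]$ gives $G_{km}\asymp1$, uniformly in the kernel.
- Almost every fixed kernel has $G_k\asymp\sigma^2$ and $v_k\asymp\sigma^d$, so $\kappa$ is bounded. If $\ell<2s$, then $v_{km}\asymp1$ and $\mathrm{MMSE}\asymp\sigma^{\min\{d,2\}}$. If $\ell\ge2s$, then $G_{km}\asymp\sigma^2$ and $\mathrm{MMSE}\asymp\sigma^2$. This proves the rates observed in [1].
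- Design can therefore improve the exponent only if $d\in\{0,1\}$ and $\ell<2s$. It must then depend on $\sigma$, since a fixed kernel has either an error floor or $\omega_{km}\gtrsim\sigma^d$.

## IV. Offline designs

### A. The optimal exponent

Let $\ell=s+d$, with $d\in\{0,1\}$ and $t=s-d\ge1$. For a kernel of rank $\ell$, let
$$e_k=\dim(\mathrm{Null}(\Phi)\cap V_k)$$
be the number of directions of class $k$ that it erases. We call $(e_1,\dots,e_K)$ its *profile*.

Let $r_d$ be the largest $r$ such that some kernel of rank $\ell$ has $e_k\ge r$ for at least $K-1$ classes. Define
$$\rho_d=\min\{r_d,\tau_d\},\qquad
\tau_d=\begin{cases}t,&K=2,\\ t/2,&K\ge3,\ t\text{ even},\\ \dfrac{t-1}2+\dfrac1{K-1},&K\ge3,\ t\text{ odd}.\end{cases}\tag{8}$$

**Theorem 2.** *Consider the model (1) with a generic mixture of rank $s$ and $\ell=s+d<2s$, where $d\in\{0,1\}$. Then*
$$\sigma^\alpha\lesssim\mathrm{MMSE}^{\rm off}\lesssim\sigma^\alpha\log^{1+\ell/2}(1/\sigma),\qquad\alpha=\frac{2(\rho_d+d)}{\rho_d+2}.$$

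*Proof.* See Appendix B. ∎

The two terms in (8) describe different obstructions. The number $r_d$ limits how far the classes can be flattened simultaneously. The number $\tau_d$ marks the point at which further flattening stops reducing their overlap. Its fractional value is attained by giving one direction of each class its own intermediate scale.

### B. Dependence on the dimensions

For $K=2$ we have $r_d=\min\{s,n-\ell\}\ge t$, so $\rho_d=t$. The exponents are then $2s/(s+2)$ for $\ell=s$ and $2s/(s+1)$ for $\ell=s+1$. For general $K$, put
$$a=\lfloor s/2\rfloor,\qquad b=\lfloor(n-s)/2\rfloor,\qquad R=\min\Big\{\sqrt{\tfrac{s(n-s)}{K-1}},\ \tfrac s2\Big\}.$$

**Theorem 3.** *Consider a generic mixture of rank $s\ge2$. Then $r_0-1\le r_1\le r_0$, and*
$$(K-1)\,r_d(r_d+d)\le(s+d)(n-s-d),\qquad r_0\ge2\Big\lfloor\min\Big\{\sqrt{\tfrac{ab}{K-1}},\ \tfrac a2\Big\}\Big\rfloor.\tag{9}$$
*If $K\ge3$, then $R-\frac52-d<\rho_d\le R$.*

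*Proof.* Adding an independent row lowers each $e_k$ by at most one, and deleting a row does not lower it. This compares $r_0$ and $r_1$. The inequalities (9) follow from Lemma 1(i) and Lemma 2, respectively.

For $K\ge3$ we have $s/2-1\le\tau_d\le s/2$, so (9) gives $\rho_d\le R$. Since $2a\ge(1-1/s)s$ and $2b\ge(1-1/s)(n-s)$, it also gives $r_0>(1-1/s)R-2\ge R-5/2$. ∎

The two bounds on $r_0$ coincide when $s$ and $n$ are even and $\lfloor\sqrt{s(n-s)/(K-1)}\rfloor$ is an even number at most $s/2$. In those cases the exponent for $\ell=s$ depends on the dimensions alone.

## V. From offline to online designs

The exponent in Theorem 2 is always smaller than $2$. With $s+1$ measurements, one adaptive row removes this loss.

**Theorem 4.** *Consider the model (1) with a generic mixture of rank $s$ and $\ell\ge s+1$. Then $\mathrm{MMSE}^{\rm on}\asymp\sigma^2$.*

*Proof.* Let the first $s$ rows be unit vectors that form a map injective on every $V_k$. Let $x_k\in V_k$ be the point that reproduces the first $s$ measurements.

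Fix $(n-1)\binom K2+1$ unit vectors, any $n$ of which are independent. Given any $\binom K2$ unit vectors, one of the fixed vectors is orthogonal to none of them. By compactness, we can choose among the fixed vectors a row $\phi$ with $|\phi^\top(x_k-x_m)|\gtrsim\|x_k-x_m\|$ for all pairs. Output the candidate $x_m$ for which $\phi^\top x_m$ is nearest to $y_{s+1}$.

If the true class is $k$, then $\|x-x_k\|\lesssim\|w\|$ and
$$\|x_k-x_m\|\lesssim|\phi^\top(x_k-x_m)|\le2|\phi^\top x_k-y_{s+1}|\lesssim\|w\|.$$
The matching lower bound was noted in Section II. ∎

With $s$ measurements, the last row must both identify the class and measure the remaining coordinate. Let $\nu$ be the smallest number of classes with $e_k=0$, over all $s\times n$ kernels of rank $s$.

**Theorem 5.** *Consider the model (1) with a generic mixture of rank $s\ge4$ and $\ell=s$.*

- *If $\nu=0$, the exponent of $\mathrm{MMSE}^{\rm on}$ is $2$. It is attained by a design in which only the last row is adaptive.*
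- *If $\nu=1$, the exponent is $2/3$. It is attained by an offline design.*
- *If $\nu\ge2$, then $\mathrm{MMSE}^{\rm on}\gtrsim1$.*

*Moreover, $\nu=0$ whenever $K\le ab$, and always $\nu\ge K-s(n-s)$.*

*Proof.* See Appendix C. ∎

All three cases occur with positive measure. To see this, take kernels $[I_s\ X]$ and the $s(n-s)$ coordinate subspaces obtained by replacing one of the first $s$ axes by one of the others. The determinants of the $A_k$ are then the entries of $X$, up to sign. By the inverse function theorem, they still have a common zero after a small perturbation of the subspaces. Hence $\nu=\max\{0,K-s(n-s)\}$ for the generic mixtures in a nonempty open set.

## VI. Numerical examples

The following numbers are evaluations of the theorems.

The synthetic GMM of [1] has $n=4$ and $s=K=2$, with zero means and Wishart covariances, so it is generic with probability one. For $\ell=2,3$, the random-kernel exponents are $0$ and $1$, and the optimal offline exponents are $1$ and $4/3$.

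The image model of [1] has $n=64$, $s=14$ and $K=20$. For every generic zero-mean mixture with these dimensions, Theorem 3 gives $r_0=6$ and $r_1=5$, and Theorem 5 gives $\nu=0$. The exponents are:

| Kernel | $\ell=14$ | $\ell=15$ | $\ell\ge16$ |
|---|---|---|---|
| random | $0$ | $1$ | $2$ |
| optimal offline | $3/2$ | $12/7$ | $2$ |
| optimal online | $2$ | $2$ | $2$ |

Thus fourteen designed measurements beat fifteen random ones by a power of $\sigma$.

If $K$ varies and $\ell=14$, the offline exponent is $3/2$ for $16\le K\le20$, $4/3$ for $30\le K\le44$, and $1$ for $79\le K\le176$. The online exponent is $2$ for all $K\le175$. Both vanish for $K\ge702$.

## VII. Conclusion

Near the phase transition, kernel design changes the decay exponent of the MMSE. The offline exponent is governed by the number of directions that one kernel can erase from all classes but one. The online exponent with $s$ measurements depends only on the number of classes that must be left intact.

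We have not determined the sharp logarithmic factors, the online exponent for $s\in\{2,3\}$ when $\nu=0$, or the optimal exponents for nonzero means or unequal ranks.

## Appendix A: Useful lemmas

Let $\ell=s+d$ with $d\in\{0,1\}$. Call a kernel of rank $\ell$ *regular* if every subfamily of the spaces $\mathrm{Im}(A_k)^\perp$ either is independent or spans $\mathbb R^\ell$. A regular kernel satisfies
$$\dim\big(\mathrm{Im}(A_k)+\mathrm{Im}(A_m)\big)=\min\{\ell,\,2s-e_k-e_m\}\qquad(k\ne m).\tag{10}$$

**Lemma 1.** *For almost every $(U_1,\dots,U_K)$, the following statements hold for every kernel $\Phi_0$ of rank $\ell$, with profile $(e_k)$.*

*(i) $\sum_ke_k(e_k+d)\le\ell(n-\ell)$.*

*(ii) For each $k$, choose bases in which $\Phi_0U_k=\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$. For $\Phi$ near $\Phi_0$, let $S_k\in\mathbb R^{(e_k+d)\times e_k}$ be the Schur complement of the upper left block of $\Phi U_k$. Every sufficiently small tuple $(S_1,\dots,S_K)$ is realized by some $\Phi$, which can be chosen to tend to $\Phi_0$ as the tuple tends to zero.*

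*(iii) If $0\le e_k'\le e_k$ for all $k$, there is a regular kernel with profile $(e_k')$.*

*Proof.* The tuples $(A_1,\dots,A_K)$ with ranks $s-e_k$ form a manifold $\mathcal S_e$ of codimension $\sum_ke_k(e_k+d)$. It is locally cut out by the Schur complements. Its nonregular tuples form a semialgebraic subset $\mathcal Z_e$. This subset has empty interior in $\mathcal S_e$, because the images can be rotated independently. It is therefore a finite union of manifolds of smaller dimension.

The map $(\Phi,U_1,\dots,U_K)\mapsto(\Phi U_1,\dots,\Phi U_K)$ is a submersion wherever $\Phi$ has rank $\ell$. By the parametric transversality theorem [9], for almost every $(U_k)$, the map $\Theta:\Phi\mapsto(\Phi U_k)_k$ on kernels of rank $\ell$ is transverse to all of these finitely many manifolds.

The manifold $\Theta^{-1}(\mathcal S_e)$ then has dimension $\ell n-\sum_ke_k(e_k+d)$. It contains the $\ell^2$-dimensional orbit of $\Phi_0$ under invertible row operations, which gives (i). Transversality also says that $\Phi\mapsto(S_k)_k$ is a submersion at $\Phi_0$, which gives (ii).

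Choosing $S_k$ of rank $e_k-e_k'$ shows that $\Theta^{-1}(\mathcal S_{e'})$ is nonempty. Its subset $\Theta^{-1}(\mathcal Z_{e'})$ has smaller dimension, which gives (iii). ∎

A dimension count does not guarantee real solutions. The next lemma supplies them by combining three known theorems. The link between tight fusion frames and rectangular Schubert classes is due to Bownik, Luoto and Richmond [10].

**Lemma 2.** *Let $2s\le n$, and let $a,b$ be as in Section IV-B. Let $q$ and $M$ be positive integers with $2q\le a$ and $Mq^2\le ab$. For any $s$-dimensional subspaces $V_1,\dots,V_M$ of $\mathbb R^n$, some subspace $N$ of dimension $n-s$ has $\dim(N\cap V_k)\ge2q$ for all $k$.*

*Proof.* If $s$ is odd, restrict to a hyperplane that contains no $V_k$. If $n-s$ is odd, pass to the quotient by a line contained in no $V_k$, and take the preimage of the solution. We may thus assume $s=2a$ and $n-s=2b$, with $b\ge a$.

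*Step 1.* There are orthogonal projections $\Pi_1,\dots,\Pi_M$ of rank $q$ on $\mathbb C^a$ with $\sum_k\Pi_k\preceq(b/q)I$.

If $M\le\lfloor a/q\rfloor\lfloor b/q\rfloor$, use disjoint coordinate blocks, each at most $\lfloor b/q\rfloor$ times. Otherwise $M>2\lfloor a/q\rfloor\ge\lfloor a/q\rfloor+2$, so $M\ge\lceil a/q\rceil+2$. By [11], this condition and $2q\le a$ guarantee $M$ projections of rank $q$ whose sum is $(Mq/a)I$. Finally, $Mq/a\le b/q$.

*Step 2.* Let $\xi$ be the Schubert class of the $q\times q$ square in $H^*(\mathrm{Gr}(a,\mathbb C^{a+b}))$. Then $\xi^M\ne0$.

By the geometric Horn theorem [12, Theorem 0.1], it suffices to check that
$$q\sum_k|\mathcal J_k\cap\{1,\dots,q\}|\le jb$$
for all $1\le j\le a$ and all $j$-element subsets $\mathcal J_1,\dots,\mathcal J_M$ of $\{1,\dots,a\}$ whose Schubert classes have nonzero product in $H^*(\mathrm{Gr}(j,\mathbb C^a))$. Choose flags whose $q$-dimensional members are the spaces $\mathrm{Im}(\Pi_k)$. The corresponding Schubert varieties have a common point $E$. If $\Pi_E$ is the projection onto $E$, then
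$$|\mathcal J_k\cap\{1,\dots,q\}|\le\dim(E\cap\mathrm{Im}(\Pi_k))\le\mathrm{tr}(\Pi_E\Pi_k).$$
Summing over $k$ and using Step 1 proves the inequality. By duality, the square class also has nonzero $M$th power on $\mathrm{Gr}(b,\mathbb C^{a+b})$.

*Step 3.* We use [13, Theorem 5.2]. A Schubert variety of $\mathrm{Gr}(2b,\mathbb R^{2a+2b})$ whose diagram is obtained by replacing each box of a partition by a $2\times2$ block has a rational fundamental class. Moreover, a ring isomorphism onto $H^*(\mathrm{Gr}(b,\mathbb C^{a+b});\mathbb Q)$ sends this class to a nonzero multiple of the class of the original partition.

The variety $X_k=\{N:\dim(N\cap V_k)\ge2q\}$ has the $2q\times2q$ square as its diagram. By Step 2, $\prod_k[X_k]\ne0$. Each class is supported on its variety, so the $X_k$ have a common point. ∎

## Appendix B: Proof of Theorem 2

Write $\rho,r,\tau$ for $\rho_d,r_d,\tau_d$, and put
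$$h=\lfloor t/2\rfloor,\qquad\epsilon_*=\sigma^{(2-d)/(\rho+2)}\ge\sigma.$$
Then $\sigma^2/\epsilon_*^2=\sigma^d\epsilon_*^\rho=\sigma^\alpha$. By Theorem 1, it suffices to estimate
$$F\asymp\max_kG_k+\max_{k<m}\omega_{km}.$$

### A. Lower bound

Write $\Phi=TQ$, where $Q$ has orthonormal rows and $\|T\|\le\sqrt\ell$. The output of $\Phi$ can be simulated from that of $\sqrt\ell\,Q$: multiply by $T/\sqrt\ell$ and add independent noise of covariance $\sigma^2(I-TT^\top/\ell)$. We may therefore assume $\Phi=\sqrt\ell\,Q$.

Let $c_{k,1}\ge\dots\ge c_{k,\ell}$ be the square roots of the eigenvalues of $C_k$. If $d=1$, then $c_{k,\ell}=\sigma$. Define
$$\epsilon=\min_kc_{k,s},\qquad P_k(j)=\prod_{i=d+1}^{d+j}c_{k,i}\quad(0\le j\le t),\qquad u_k=P_k(t).$$
Every factor in these products lies between $\epsilon$ and a constant. We have $v_k=(\sigma c_{k,1})^du_k$, and $\max_kG_k\asymp\sigma^2/\epsilon^2$ by (3).

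Order the classes so that $u_1\le\dots\le u_K$, and put $\Omega=\sigma^{-d}\max_{k<m}\omega_{km}$. We will show that $\Omega\gtrsim\epsilon^\rho$.

Write $C_k+C_m=YY^\top$, where the columns of $Y$ are the eigenvectors of $C_k$ and $C_m$, scaled to lengths $c_{k,i}$ and $c_{m,i}$. By the Cauchy–Binet formula and Hadamard's inequality, $v_{km}$ is at most a constant times the product of the $\ell$ largest lengths. If $d=1$, these can be chosen to exclude $c_{k,\ell}$ and $c_{m,\ell}$, and hence to include both $c_{k,1}$ and $c_{m,1}$. In either case,
$$v_{km}\lesssim(c_{k,1}c_{m,1})^d\max_{0\le j\le t}P_k(t-j)P_m(j).$$
For $k<m$ it follows that
$$\Omega\gtrsim\min_{0\le j\le t}\frac{u_k}{P_k(t-j)P_m(j)}.$$

We have the estimates
$$P_k(t-j)\le u_k\epsilon^{-j},\qquad P_m(j)\le u_m\epsilon^{-(t-j)},$$
and both products are also $\lesssim1$. Consequently, for $k<m$,
$$\Omega\gtrsim u_k,\qquad\Omega\gtrsim\epsilon^t/u_m,\qquad\Omega\gtrsim\epsilon^hu_k/u_m.\tag{11}$$
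The first inequality uses boundedness, and the second uses both estimates. For the third, if $j\le h$, use the estimate for $P_k$ and $u_k\le u_m$. If $j>h$, use the estimate for $P_m$ and $t-j\le h$.

*First, $\Omega\gtrsim\epsilon^r$.* If $r<s$, the definition of $r$ shows that, for every $Q$, at least two of the matrices $QU_k$ have rank at least $s-r$. By compactness, at least two have their $(s-r)$th singular value above a constant independent of $Q$. Hence $u_{K-1}\gtrsim\epsilon^r$. The same bound is immediate if $r=s$. Now apply the first inequality in (11).

*Second, $\Omega\gtrsim\epsilon^\tau$.* For $K=2$ this follows from $u_1\ge\epsilon^t$. For $K\ge3$, (11) supplies the $K-1$ inequalities
$$\Omega\gtrsim u_{K-1},\qquad\Omega\gtrsim\epsilon^t/u_2,\qquad\Omega\gtrsim\epsilon^hu_k/u_{k+1}\quad(2\le k\le K-2).$$
The product of the first two gives $\Omega^2\gtrsim\epsilon^t$, which settles even $t$. If $t=2h+1$, the product of all of them gives
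$$\Omega^{K-1}\gtrsim\epsilon^{t+h(K-3)}=\epsilon^{h(K-1)+1},$$
as required.

Thus $F\gtrsim\sigma^2/\epsilon^2+\sigma^d\epsilon^\rho$. The first term is at least $\sigma^\alpha$ if $\epsilon\le\epsilon_*$, and the second is at least $\sigma^\alpha$ otherwise.

### B. Upper bound

Set $\epsilon=\epsilon_*$. Relabel the classes so that $K$ is the possible exception in the definition of $r$.

In each case below, Lemma 1(iii) provides a regular kernel $\Phi_0$, which we scale to satisfy the power constraint strictly. Put $E_k=\mathrm{Im}(\Phi_0U_k)$. We then perturb $\Phi_0$ using Lemma 1(ii). By block elimination, the singular values of the resulting $A_k$ are, within constant factors, $s-e_k$ ones and those of $S_k$.

*Integer $\rho$.* Take the profile $(\rho,\dots,\rho,0)$, and let each $S_k$ be rectangular diagonal with entries $\epsilon$. Then $G_k\lesssim\sigma^2/\epsilon^2$ for all $k$, and $v_k\asymp\sigma^d\epsilon^\rho$ for $k<K$.

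Since $\rho\le\tau$, every pair has $e_k+e_m\le t$. By (10), $E_k+E_m=\mathbb R^\ell$, so $v_{km}\asymp1$. Every pair contains an index smaller than $K$, and therefore $\omega_{km}\lesssim\sigma^d\epsilon^\rho$.

*Noninteger $\rho$.* In this case $K\ge3$, $t=2h+1$, $r\ge h+1$ and $\rho=h+1/(K-1)$. Take the profile $(h+1,\dots,h+1,0)$. By (10), $E_k+E_K=\mathbb R^\ell$ for $k<K$, while $E_k+E_m$ is a hyperplane for $k<m<K$.

Choose a vector $g$ outside all these hyperplanes. For each $k<K$, choose the basis of $\mathbb R^\ell$ in Lemma 1(ii) so that $g$ immediately follows a basis of $E_k$. Let $S_k$ be rectangular diagonal with entries
$$\epsilon^{\theta_k},\epsilon,\dots,\epsilon,\qquad\theta_k=k/(K-1).$$
Then all $G_k\lesssim\sigma^2/\epsilon^2$, and $v_k\asymp\sigma^d\epsilon^{h+\theta_k}$ for $k<K$. Since $v_{kK}\asymp1$, we get $\omega_{kK}\lesssim\sigma^d\epsilon^\rho$.

Now let $k<m<K$. By block elimination, $A_k$ maps some bounded vector to $\epsilon^{\theta_k}g$. Hence there is a bounded matrix $Z$ such that the columns of $[A_k\ A_m]Z$ are $\epsilon^{\theta_k}g$ and $\ell-1$ vectors converging to a basis of $E_k+E_m$. It follows that
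$$v_{km}\gtrsim|\det([A_k\ A_m]Z)|\gtrsim\epsilon^{\theta_k},\qquad\omega_{km}\lesssim\sigma^d\epsilon^{h+\theta_m-\theta_k}\le\sigma^d\epsilon^\rho.$$

In both cases $F\lesssim\sigma^\alpha$. ∎

## Appendix C: Proof of Theorem 5

The bounds on $\nu$ follow from Lemma 2 with $q=1$, and from Lemma 1(i). If $\nu=1$, then $\rho_0\ge1$, and Theorem 2 gives an offline exponent of at least $2/3$. It remains to prove the lower bounds for $\nu\ge1$ and the upper bound for $\nu=0$.

Throughout, a prime denotes restriction to the first $s-1$ measurements.

### A. Lower bounds: $\nu\ge1$

There is $\delta\in(0,1]$ such that every $s\times n$ matrix $Q$ with orthonormal rows has two indices $k\ne m$ with
$$Q\Sigma_kQ^\top\succeq\delta I,\qquad Q'\Sigma_mQ'^\top\succeq\delta I.\tag{12}$$
By compactness, it suffices to find indices that make both matrices nonsingular. The index $k$ exists because $\nu\ge1$. Suppose that $Q'U_m$ had rank at most $s-2$ for all $m\ne k$. Take a nonzero vector in $V_k\cap\mathrm{Null}(Q')$, and append to $Q'$ a unit row orthogonal to this vector and to the rows of $Q'$. The new kernel is singular on every class, contradicting $\nu\ge1$.

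If $\nu\ge2$, compactness lets us require also that $Q\Sigma_mQ^\top\succeq\delta I$.

Consider any online design. Let $\sigma^2I+\Phi\Phi^\top=TT^\top$ be the Cholesky factorization, with $T$ lower triangular, and put $z=T^{-1}y$. Row $i$ of $T$ depends only on $y_1,\dots,y_{i-1}$. Hence $z_i$ is an increasing affine function of $y_i$ when the earlier coordinates are fixed. Changing variables one coordinate at a time turns $f_j(y)\,dy$ into $\tilde f_j(z)\,dz$, where $\tilde f_j$ is the centered Gaussian density with covariance
$$\tilde C_j=T^{-1}C_jT^{-\top},\qquad\|\tilde C_j\|\lesssim1.$$
The kernel and all these matrices depend only on $z'$.

Fix $z'$ with $\|z'\|\le1$. Write $\Phi$ as a lower triangular matrix times a matrix $Q$ with orthonormal rows, and take $k,m$ from (12). Then $\tilde C_k\succeq\delta I$ and $\tilde C_m'\succeq\delta I$.

Let $\mu$ and $\gamma^2$ be the conditional mean and variance of $z_s$ given $z'$ under class $m$. Both are bounded. On the interval $|z_s-\mu|\le\gamma$ we therefore have
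$$\tilde f_k\gtrsim1,\qquad\tilde f_m\gtrsim1/\gamma\gtrsim1.$$

The Gaussian update for the last measurement has the form
$$W_my=\beta_0+\beta\,(z_s-\mu)/\gamma,\qquad\|\beta\|^2=G_m'-G_m,$$
where $\beta_0$ and $\beta$ do not depend on $z_s$. By (3), $G_m'\gtrsim1$. By (2), $\|W_ky-W_my\|\gtrsim\|W_my\|$. Integrating (5) over the interval thus gives at least a constant times
$$G_m+\gamma\|\beta\|^2\gtrsim G_m+\gamma,\tag{13}$$
where the last step uses $\gamma\lesssim1$.

Since $(\tilde C_m^{-1})_{ss}=\gamma^{-2}$, we have
$$\lambda_{\min}(C_m)\le\|T\|^2\lambda_{\min}(\tilde C_m)\lesssim\gamma^2.$$
As $A_m$ is square, (3) gives $G_m\gtrsim\sigma^2/\gamma^2$. Hence (13) is $\gtrsim\sigma^2/\gamma^2+\gamma\ge\sigma^{2/3}$. If $\nu\ge2$, then $\gamma^2\ge\delta$, and (13) is $\gtrsim1$. Integration over $\|z'\|\le1$ proves both lower bounds.

### B. Upper bound: $\nu=0$

By Lemma 1(iii), there is a regular kernel $\Phi_0$ with profile $(1,\dots,1)$. The spaces $\Phi_0V_k$ are hyperplanes, and any four or fewer of their normals are independent. Rotate and scale the rows so that every normal has a nonzero last coordinate and $\mathrm{tr}(\Phi_0\Phi_0^\top)=1$. Let $\Phi'$ consist of the first $s-1$ rows, and let $\phi_0^\top$ be the last row.

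The map $\Phi'$ takes $V_k$ onto $\mathbb R^{s-1}$. Its null space in $V_k$ is spanned by a unit vector $\zeta_k$, and $\phi_0^\top\zeta_k=0$. Let $B_k:\mathbb R^{s-1}\to V_k\cap\zeta_k^\perp$ be its right inverse. The hyperplane $\Phi_0V_k$ is the graph of the linear form $L_k=\phi_0^\top B_k$. By regularity, the differences $L_k-L_m$ belonging to two distinct pairs are linearly independent.

Put $\Lambda=\log(1/\sigma)$ and measure $y'=\Phi'x+w'$. If $\|y'\|>2\Lambda$, use a zero last row and output zero. Otherwise, consider the candidate segments
$$\mathcal X_j=\{B_jy'+u\zeta_j:|u|\le\Lambda\},\qquad j=1,\dots,K.$$
They lie in a ball of radius $O(\Lambda)$ about the origin, and $\phi_0$ maps $\mathcal X_j$ to the single point $L_j(y')$.

Let $\{k,m\}$ minimize $|L_k(y')-L_m(y')|$, and call the minimum $\Delta_1$. Let $\Delta_2$ be the minimum over the remaining pairs, with $\Delta_2=1$ if $K=2$. Set
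$$\Gamma=\Delta_1+\Delta_2\|y'\|,\qquad\eta=\Gamma/\Lambda^3=O(1/\Lambda).$$
We obtain the last row by perturbing $\phi_0$ twice.

*Separating the closest pair.* By (2) and $B_my'\perp\zeta_m$, the distance from $(B_k-B_m)y'$ to the span of $\zeta_k$ and $\zeta_m$ is $\gtrsim\|y'\|$. So there is a unit vector $\psi\perp\zeta_k,\zeta_m$ with
$$|\psi^\top(B_k-B_m)y'|\gtrsim\|y'\|.$$
Choose its sign so that this inner product has the sign of $L_k(y')-L_m(y')$, and put $\phi_1=\phi_0+\Delta_2\Lambda^{-2}\psi$.

Under $\phi_1$, the segments $\mathcal X_k$ and $\mathcal X_m$ map to points at distance at least $\Delta_1+c\,\Delta_2\|y'\|/\Lambda^2$, for a constant $c>0$. Every image moves by $O(\Delta_2/\Lambda)$, so all other pairs of images remain at distance at least $\Delta_2/2$. For small $\sigma$, all pairwise distances are therefore at least $3\eta$.

*Restoring the erased directions.* Fix $\chi$ with $\chi^\top\zeta_j\ne0$ for all $j$, and put
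$$\phi=\phi_1+\theta\eta\Lambda^{-2}\chi,\qquad\theta\in\{0,1/K,\dots,1\}.$$
The images move by $O(\eta/\Lambda)$, so their distances remain at least $\eta$. For each $j$, at most one of the $K+1$ values of $\theta$ gives
$$|\phi^\top\zeta_j|<\frac{\eta\,|\chi^\top\zeta_j|}{2K\Lambda^2}.$$
We can thus choose $\theta$ so that $|\phi^\top\zeta_j|\gtrsim\eta/\Lambda^2$ for all $j$. Since $\|\phi-\phi_0\|=O(1/\Lambda)$, the power constraint holds.

*Decoding.* Measure $y_s=\phi^\top x+w_s$. Output the point $\hat x\in\bigcup_j\mathcal X_j$ whose image under $\phi$ is nearest to $y_s$. In all cases $\|\hat x\|\lesssim\Lambda$. By Gaussian tail bounds, the outcomes with $\|x\|>\Lambda$ or $\|w\|>\sigma\Lambda$ contribute $o(\sigma^2)$ to the mean-squared error.

For the other outcomes, $\|y'\|\le2\Lambda$. If the class is $j$, then $x$ is within $O(\sigma\Lambda)$ of a point $x^\circ\in\mathcal X_j$, and hence $|\phi^\top(\hat x-x^\circ)|\lesssim\sigma\Lambda$. When $\eta\ge\sigma\Lambda^2$, this forces $\hat x\in\mathcal X_j$ and $\|\hat x-x\|\lesssim\sigma\Lambda^3/\eta$. Otherwise we use $\|\hat x-x\|\lesssim\Lambda$. Together, these bounds give
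$$\mathbb E\|x-\hat x\|^2\lesssim\Lambda^{12}\,\mathbb E\min\{1,\sigma^2/\Gamma^2\}+o(\sigma^2),\tag{14}$$
where $\Gamma$ is defined by the same formula for all $y'$.

*The lower tail of $\Gamma$.* Under each class, $y'$ is a centered Gaussian vector whose covariance is bounded above and below. Let $0<u\le1/2$. If $K=2$, then
$$\mathbb P(\Gamma\le u)\le\mathbb P(\|y'\|\le u)\lesssim u^3.$$

If $K\ge3$, the event $\Gamma\le u$ implies $|\xi_1(y')|\le u$ and $|\xi_2(y')|\,\|y'\|\le u$ for one of finitely many pairs of independent linear forms $\xi_1,\xi_2$. Since $s-1\ge3$, there is a form $\xi_3$ of norm one that is independent of both. The joint density of the three values is dominated by a constant times a fixed product Gaussian density. Summing over the possible pairs,
$$\mathbb P(\Gamma\le u)\le\sum\mathbb P\big(|\xi_1|\le u,\ |\xi_2\xi_3|\le u\big)\lesssim u^2\log(1/u).$$

In both cases,
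$$\mathbb E\min\{1,\sigma^2/\Gamma^2\}=\int_\sigma^\infty2\sigma^2u^{-3}\,\mathbb P(\Gamma\le u)\,du\lesssim\sigma^2\Lambda^2.$$
By (14) and Section II, $\sigma^2\lesssim\mathrm{MMSE}^{\rm on}\lesssim\sigma^2\Lambda^{14}$, so the exponent is $2$. ∎
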